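# Polya Tree Priors with General Partitions for the Proportional Hazards Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Huang and Ghosh (2018) found the marginal likelihood of the Cox regression coefficients under a Polya tree whose partition is built from untied data. We extend their formula to tied data and general interval partitions, under regularity and parameter conditions met by the usual quadratically growing parameters. We also bound the difference between the marginal and partial likelihood scores in finite samples, provided the last risk set is large enough. For a fixed dyadic tree with level parameters $\gamma_m$ satisfying $\sum 1/\gamma_m<\infty$, this leads to a sharp Bernstein–von Mises theorem. With bounded covariates, bounded follow-up and nondegenerate information, the normal approximation holds uniformly over every class of bounded baseline hazards if and only if $\gamma_m=o(2^m)$. No smoothness of the hazard is assumed. For quadratic $\gamma_m$ and a locally Lipschitz prior on the coefficients, the total variation error is $O_p(n^{-1/2}\log^3 n)$. On the data-dependent partition, quadratic growth can instead make the posterior inconsistent.

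*Key words:* Bernstein–von Mises theorem; Cox model; Marginal likelihood; Ties

## 1 Introduction

In the proportional hazards model of Cox (1972), a subject with covariate $x\in\mathbb R^p$ has survival function

$$S(t\mid x)=S(t)^{\exp(x^T\beta)},\tag{1.1}$$

where $S$ is an unknown baseline. The data are $(t_i,\delta_i,x_i)$, $i=1,\dots,n$, with $\delta_i=1$ for an event and $\delta_i=0$ for right censoring. Put $\alpha_i=\exp(x_i^T\beta)$ and $R(t)=\sum_{i:t_i\ge t}\alpha_i$. With the convention of Breslow (1974) for ties, the partial likelihood is

$$PL(\beta)=\prod_{i:\delta_i=1}\frac{\alpha_i}{R(t_i)}.\tag{1.2}$$

A Polya tree is an attractive prior for $S$ because it can be supported on continuous distributions. Theorem 1 of Huang and Ghosh (2018) gives the resulting marginal likelihood of $\beta$. It excludes ties and, following Muliere and Walker (1997), it uses the observed times as partition points, so that the prior changes with the sample. Consistency is examined there by simulation. For fixed partitions, Neath (2003) described the posterior under censoring without covariates, and Hanson (2006) fitted (1.1) numerically with truncated trees.

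More is known for other priors. Kalbfleisch (1978) and Sinha, Ibrahim and Chen (2003) obtained partial likelihoods as limits under diffuse priors. Kim (2006) proved a Bernstein–von Mises theorem, jointly for $\beta$ and the baseline, for any absolutely continuous true baseline. His priors are discrete and neutral to the right, and his proof relies on their independent hazard increments, which a dyadic Polya tree generally lacks. Castillo (2012) treated Gaussian process priors and Ning and Castillo (2024) treated histogram priors, both under smoothness assumptions on the true hazard. Yang, Cheng and Dunson (2015) gave error rates for semiparametric normal approximations in terms of the contraction rate of the nuisance function. Castillo (2017) proved Bernstein–von Mises theorems for Polya trees in density estimation. We know of no such published theorem for Polya trees in model (1.1).

This paper extends the formula of Huang and Ghosh (Theorem 1) and then determines how the marginal likelihood behaves. Theorem 2 compares it with (1.2) through a deterministic inequality, valid when the last risk set is large enough. Under bounded covariates, follow-up and hazards, Theorem 3 finds the exact growth condition on a dyadic tree for a uniform Bernstein–von Mises theorem. Its error rate does not involve estimation of the hazard. Theorem 4 shows that the data-dependent partition can be inconsistent when its parameters grow at least quadratically.

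Section 2 fixes notation, Section 3 states the results and Section 4 discusses their scope. The proofs are in the Appendix.

## 2 Polya Trees

Let $G$ be a distribution on $[0,\infty)$ with a continuous, strictly increasing distribution function and $G(0)=0$. Starting from $B_\emptyset=[0,\infty)$, split each cell $B_\epsilon=[l,r)$ into a left interval $B_{\epsilon0}$ and a right interval $B_{\epsilon1}$. Let $B_m(t)$ be the level $m$ cell containing $t$, and suppose $G(B_m(t))\to0$ for every $t$. A random distribution $P$ is a Polya tree (Lavine, 1992) if the variables

$$Y_\epsilon=P(B_{\epsilon0}\mid B_\epsilon)\sim \mathrm{Beta}(a_{\epsilon0},a_{\epsilon1})$$

are independent. All parameters are positive. Write

$$S(t)=P([t,\infty)),\qquad \Lambda(t)=-\log S(t),\qquad f_m(t)=\frac{P(B_m(t))}{G(B_m(t))}.$$

We call the tree *regular* if $P$ is almost surely continuous and, at each event time $t$, $f_m(t)$ converges almost surely to some $f(t)>0$ and $\limsup_m E[\{f_m(t)/S(t)\}^k]<\infty$ for all $k\geq1$.

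Two constructions are of particular interest.

1. The *dyadic tree* splits each cell into halves of equal $G$-measure. All level $m$ parameters equal $\gamma_m$, where $\sum_m1/\gamma_m<\infty$. The usual choice is $\gamma_m=c_0m^2$.
2. The *data-dependent tree* has $B_{1^k}=[v_k,\infty)$, where $0<v_1<\dots<v_\nu$ are the distinct observed times and $1^k$ is a string of $k$ ones. The remaining splits and their parameters are as in the dyadic tree.

These are Methods 1 and 2 of Huang and Ghosh (2018). Both are regular, by Lemma 1 of the Appendix.

A *cut* is a finite set $\mathcal T$ of strings that contains all prefixes of its members. Performing only the splits in $\mathcal T$ gives consecutive intervals $I_j=[l_j,r_j)$, $j=1,\dots,J+1$, called leaves. We always choose the cut so that the unbounded leaf $I_{J+1}$ contains no observation. A cut is only a device for calculation, and the prior is never truncated.

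Let $I_{j(i)}$ be the leaf containing $t_i$. For $j\le J$, let $d_j$ be the number of events in $I_j$, let $a_{(j)}$ be the parameter attached to the cell $I_j$, and put

$$q_j=\frac{P(I_j)}{S(l_j)},\qquad b_j=\sum_{\epsilon\in\mathcal T:\ I_j\subset B_{\epsilon0}}a_{\epsilon1}.$$

Finally, let $\mathcal T_b$ consist of those $\epsilon\in\mathcal T$ for which $B_\epsilon$ is bounded. For these put $w_\epsilon=a_{\epsilon0}+a_{\epsilon1}-a_\epsilon$.

## 3 The Cox Model Under a General Polya Tree Prior

### 3.1 Marginal Likelihood of $\beta$

The likelihood and marginal likelihood are

$$L(\beta,P)=\prod_{i=1}^n\Big\{\frac{\alpha_if(t_i)}{S(t_i)}\Big\}^{\delta_i}S(t_i)^{\alpha_i},\qquad Lik(\beta)=E[L(\beta,P)].$$

Tied events each contribute their own density factor. For a cut $\mathcal T$ define

$$L_{\mathcal T}=\prod_{i=1}^n\Big\{\frac{\alpha_iq_{j(i)}}{G(I_{j(i)})}\Big\}^{\delta_i}S(l_{j(i)})^{\alpha_i},$$

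and write $L_m$ when the leaves are the level $m$ cells. Below, $\mathrm B$ is the Beta function and $(w)_k=w(w+1)\cdots(w+k-1)$.

**Theorem 1.** *Let the tree be regular, and allow ties.*

*(a) $Lik(\beta)=\lim_{m\to\infty}E[L_m]$. If every $t_i$ is the left end point of a leaf of $\mathcal T$, then $Lik(\beta)/E[L_{\mathcal T}]$ does not depend on $\beta$.*

*(b) If $w_\epsilon\ge0$ for all $\epsilon\in\mathcal T_b$, then*

$$E[L_{\mathcal T}]=\frac{\prod_i\{\alpha_i/G(I_{j(i)})\}^{\delta_i}}{\prod_{\epsilon\in\mathcal T}\mathrm B(a_{\epsilon0},a_{\epsilon1})}\sum_{(k_\epsilon)}\ \prod_{\epsilon\in\mathcal T_b}\frac{(w_\epsilon)_{k_\epsilon}}{k_\epsilon!}\prod_{j=1}^J\mathrm B\big(a_{(j)}+d_j,\ b_j+R(r_j)+k(j)\big).\tag{3.1}$$

*The sum is over nonnegative integers $k_\epsilon$, $\epsilon\in\mathcal T_b$, and $k(j)=\sum_{\epsilon\in\mathcal T_b:I_j\subset B_\epsilon}k_\epsilon$.*

For the dyadic tree, $w_\epsilon\ge0$ means $2\gamma_{m+1}\ge\gamma_m$. For the data-dependent tree take $\mathcal T=\{1^k:0\le k\le\nu\}$. Then $\mathcal T_b$ is empty and the series has one term. If $e_k$ events occur at $v_k$, and $e_0=0$, we get

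$$Lik(\beta)\propto\prod_{i=1}^n\alpha_i^{\delta_i}\prod_{k=0}^{\nu-1}\frac{\Gamma(a_{1^k1}+R(v_{k+1}))}{\Gamma(a_{1^k0}+a_{1^k1}+R(v_{k+1})+e_k)}.\tag{3.2}$$

Without ties this is formula (3.2) of Huang and Ghosh (2018). In general, (3.1) mixes such products. Each term corresponds to independent Beta distributed discrete hazards, as in Hjort (1990) and Walker and Muliere (1997).

### 3.2 A Bound on the Effect of Spacings

The function $PL$ depends on the times only through their ranks. Comparing $Lik$ with $PL$ therefore bounds the combined effect of the spacings and the prior.

Let $\tau=\max_it_i$, let $I_{j^*}$ be the leaf containing $\tau$, and let $N(t)$ count the events in $[0,t]$. A tilde denotes posterior expectation given $\beta$. Put $V(t)=\sum_i\alpha_i\Lambda(t_i\wedge t)$ and

$$A=\max_{j\le J}\sum_{\epsilon\in\mathcal T:\ I_j\subset B_\epsilon}(a_{\epsilon0}+a_{\epsilon1}),\qquad D=\max_{j\le J}d_j,\qquad K=1+A+D.$$

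**Theorem 2.** *Let the tree be regular, and allow ties. For every cut with $b_{j^*}\ge1$ and every $\beta$ with $R(\tau)\ge6K$,*

$$\sup_{t\le\tau}|N(t)-\tilde V(t)|\le6K\Big\{1+\frac{N(\tau)}{R(\tau)}\Big\}\tag{3.3}$$

*and*

$$\big\|\nabla\log Lik(\beta)-\nabla\log PL(\beta)\big\|\le6K\max_i\|x_i\|\Big\{1+\frac{N(\tau)}{R(\tau)}\Big\}\Big\{1+2\log\frac{R(0)}{R(\tau)}\Big\}.\tag{3.4}$$

No sampling model is assumed, and neither $p$ nor the number of leaves appears. The prior enters through a sum along a single branch. A deeper cut increases $A$ and decreases $D$, and the cut may be chosen to balance them.

### 3.3 Full Bayesian Analysis in Large Samples

Suppose the observations are i.i.d., with $t=T\wedge T^*$ and $\delta=1\{T\le T^*\}$. Fix $\beta_0$, an end of follow-up $\tau\in(0,\infty)$ and $\kappa\in(0,1)$. Let $\mathcal P(\beta_0,\tau,\kappa)$ be the class of laws satisfying the following conditions.

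1. $\|x\|\le1/\kappa$, and the eigenvalues of $\mathrm{Var}(x)$ are at least $\kappa$.
2. The censoring time $T^*\le\tau$ is independent of $T$ given $x$, and $\Pr(T^*=\tau\mid x)\ge\kappa$.
3. On $[0,\tau]$, $\Pr(T>t\mid x)=\exp\{-\Lambda_0(t)e^{x^T\beta_0}\}$. Here $\Lambda_0(t)=\int_0^t\lambda_0\,dG$ for a measurable $\lambda_0$ with $0\le\lambda_0\le1/\kappa$, and $\Lambda_0(\tau)\ge\kappa$.

Independently of $P$, give $\beta$ a proper density $\pi$ that is positive and continuous at $\beta_0$. Let $\hat\beta$ maximize $PL$, and let $\hat H=-\nabla^2\log PL(\hat\beta)$. Denote by $\Delta_n$ the total variation distance between the posterior of $\beta$ and $\mathcal N(\hat\beta,\hat H^{-1})$, with $\Delta_n=1$ if the latter is undefined. Put

$$K_n=\min_{m\ge1}\{\gamma_1+\dots+\gamma_m+n2^{-m}\}.$$

**Theorem 3.** *Let $P$ be a dyadic tree with $\sum1/\gamma_m<\infty$.*

*(a) If $\gamma_m=o(2^m)$, then $\Delta_n\to0$ in probability, uniformly over each class $\mathcal P(\beta_0,\tau,\kappa)$. If also $\pi$ is Lipschitz near $\beta_0$, then $\Delta_n=O_p(K_n/\sqrt n)$, uniformly over the class.*

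*(b) If $\limsup_m2^{-m}\gamma_m>0$, then $\Delta_n$ does not tend to zero uniformly over the class with $p=1$, $\beta_0=0$, $G(\tau)=1/2$ and $\kappa=1/4$.*

For $\gamma_m=c_0m^2$ we have $K_n=O(\log^3n)$. For $\gamma_m=c_0\rho^m$ with $1<\rho<2$ we have $K_n=O(n^{\log\rho/\log(2\rho)})$, while $\rho=2$ already falls under (b). Under a fixed law, $\hat H^{1/2}(\hat\beta-\beta_0)$ is asymptotically standard normal (Andersen and Gill, 1982). In case (a), equal-tailed credible intervals for the coefficients therefore have their nominal coverage in the limit.

### 3.4 Inconsistency Under the Data-Dependent Partition

Let $\Lambda_G=-\log(1-G)$, $v_0=0$ and $\omega_k=\Lambda_G(v_k)-\Lambda_G(v_{k-1})$. Centering the data-dependent tree at $G$ means taking

$$a_{1^k}=\sigma_ke^{-\omega_k},\qquad a_{1^{k-1}0}=\sigma_k(1-e^{-\omega_k}).$$

Huang and Ghosh (2018) propose parameters that grow quadratically with the level. We express this as $\sigma_k\ge c_0k^2$.

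**Theorem 4.** *Use this tree with $\sigma_k\ge c_0k^2$, where $c_0>0$. Fix a law in $\mathcal P(\beta_0,\tau,\kappa)$ with $T^*>0$ and with $\Lambda_0(t)>0$ for all $t>0$. Then*

$$n^{-1}\nabla\log Lik(\beta)\to\Psi(\beta)=E\big[x\{\delta-e^{x^T\beta}\Lambda_G(t)\}\big]$$

*in probability, uniformly on compact sets. If $\Psi(\beta_0)\ne0$, some neighborhood of $\beta_0$ has posterior mass tending to zero in probability. With probability tending to one, it also contains no stationary point of $Lik$.*

The limit is the expected score of the parametric model with baseline $G$. Since $\Psi(\beta_0)=E[xe^{x^T\beta_0}\{\Lambda_0(t)-\Lambda_G(t)\}]$, inconsistency occurs, for example, when $x$ is a treatment indicator and $\Lambda_0=2\Lambda_G$.

## 4 Discussion

The two partitions behave differently because they place the observations at different depths. A dyadic cut of depth about $\log_2 n$ already leaves few events in each cell, and quadratic parameters are then small compared with the risk sets. In the setting of Section 3.3 with $\gamma_m=c_0m^2$, Lemma 3 below shows that every stationary point of $Lik$ in a fixed ball lies within $O_p(n^{-1}\log^3n)$ of $\hat\beta$. Spacings thus have little effect in large samples. The data-dependent tree puts a typical observation at depth of order $n$, where a parameter of order $n^2$ overwhelms the data.

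The asymptotic results require bounded covariates and a positive fraction of subjects at risk at the end of follow-up. We have not treated unbounded follow-up. Also, the counterexample in Theorem 3(b) varies with $n$. It settles uniform convergence, but not convergence at each fixed baseline.

## References

Andersen P. K. and Gill R. D. (1982). Cox's regression model for counting processes: a large sample study. *The Annals of Statistics*, **10**, 1100–1120.

Breslow N. (1974). Covariance analysis of censored survival data. *Biometrics*, **30**, 89–99.

Castillo I. (2012). A semiparametric Bernstein–von Mises theorem for Gaussian process priors. *Probability Theory and Related Fields*, **152**, 53–99.

Castillo I. (2017). Pólya tree posterior distributions on densities. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, **53**, 2074–2102.

Cox D. R. (1972). Regression models and life-tables. *Journal of the Royal Statistical Society, Series B*, **34**, 187–220.

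Dennis S. Y. (1991). On the hyper-Dirichlet type 1 and hyper-Liouville distributions. *Communications in Statistics, Theory and Methods*, **20**, 4069–4081.

Hanson T. E. (2006). Inference for mixtures of finite Polya tree models. *Journal of the American Statistical Association*, **101**, 1548–1565.

Hjort N. L. (1990). Nonparametric Bayes estimators based on Beta processes in models for life history data. *The Annals of Statistics*, **18**, 1259–1294.

Huang L. and Ghosh M. (2018). Polya tree priors for the proportional hazards model. *Statistics and Applications*, **16**, 315–337.

Kalbfleisch J. D. (1978). Non-parametric Bayesian analysis of survival time data. *Journal of the Royal Statistical Society, Series B*, **40**, 214–221.

Kim Y. (2006). The Bernstein–von Mises theorem for the proportional hazard model. *The Annals of Statistics*, **34**, 1678–1700.

Kraft C. H. (1964). A class of distribution function processes which have derivatives. *Journal of Applied Probability*, **1**, 385–388.

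Lavine M. (1992). Some aspects of Polya tree distributions for statistical modelling. *The Annals of Statistics*, **20**, 1222–1235.

Muliere P. and Walker S. (1997). A Bayesian non-parametric approach to survival analysis using Polya trees. *Scandinavian Journal of Statistics*, **24**, 331–340.

Neath A. A. (2003). Polya tree distributions for statistical modeling of censored data. *Journal of Applied Mathematics and Decision Sciences*, **7**, 175–186.

Ning B. and Castillo I. (2024). Bayesian multiscale analysis of the Cox model. *Bernoulli*, **30**(2). DOI:10.3150/23-BEJ1643.

Schwartz L. (1965). On Bayes procedures. *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete*, **4**, 10–26.

Sinha D., Ibrahim J. G. and Chen M. H. (2003). A Bayesian justification of Cox's partial likelihood. *Biometrika*, **90**, 629–641.

Walker S. and Muliere P. (1997). Beta-Stacy processes and a generalization of the Pólya-urn scheme. *The Annals of Statistics*, **25**, 1762–1780.

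Yang Y., Cheng G. and Dunson D. B. (2015). Semiparametric Bernstein–von Mises theorem: second order studies. arXiv:1503.04493.

## Appendix

We use the standard bounds $\log y-1/y<\psi(y)<\log y$ and $1/y<\psi'(y)<1/y+1/y^2$ for the digamma function $\psi$.

### A.1 Two Lemmas on the Prior

**Lemma 1.** *Both trees of Section 2 are regular, and $f$ is almost surely a $G$-density of $P$. For the dyadic tree, $E\log f(t)\ge-\sum_m1/\gamma_m$ for every $t$.*

*Proof.* Existence of the density is due to Kraft (1964), and we recall the argument. For some $m_0$, equal to $0$ in the dyadic case, $f_m(t)=f_{m_0}(t)\prod_{m_0<l\le m}X_l$. Here $f_{m_0}$ is bounded and the $X_l/2\sim\mathrm{Beta}(\gamma_l,\gamma_l)$ are independent.

Since $X_l\in[0,2]$ has mean $1$ and variance $1/(2\gamma_l+1)$, we have $EX_l^k\le1+C_k/\gamma_l$. So $f_m(t)$ is bounded in every $L^k$, uniformly in $t$. The nondecreasing sequence $\int f_m^2\,dG$ is then almost surely bounded, and martingale convergence in $L^2(G)$ gives the density.

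Next, $-1/\gamma_l\le E\log X_l\le0$ and $\mathrm{Var}(\log X_l)\le\psi'(\gamma_l)$. Hence $\sum\log X_l$ converges almost surely and in $L^2$. This proves $f(t)>0$ and the lower bound.

Because cells shrink, $t$ lies in a left child infinitely often. Given $k$, choose such a child $B_{\epsilon0}$ at a level $m_1>m_0$ with $\gamma_{m_1}>k$. From $S(t)\ge P(B_\epsilon)(1-Y_\epsilon)$ we get, for $m\ge m_1$,

$$\frac{f_m(t)}{S(t)}\le\frac{\prod_{m_1<l\le m}X_l}{G(B_{\epsilon0})(1-Y_\epsilon)}.$$

The right side has bounded $k$th moment. □

Fix a cut. Put $\theta_j=\log\{q_j/(1-q_j)\}$ and $\partial_j=\partial/\partial\theta_j$ for $j\le J$, and put $q_{J+1}=1$. With $z_\epsilon=\prod_{I_j\subset B_\epsilon}(1-q_j)$, we have for $\epsilon\in\mathcal T$

$$Y_\epsilon=\frac{1-z_{\epsilon0}}{1-z_\epsilon},\qquad1-Y_\epsilon=\frac{z_{\epsilon0}(1-z_{\epsilon1})}{1-z_\epsilon}.\tag{A.1}$$

Define $\phi(\theta)=\sum_{\epsilon\in\mathcal T}\{a_{\epsilon0}\log Y_\epsilon+a_{\epsilon1}\log(1-Y_\epsilon)\}$. Part (i) below is the density of Dennis (1991), written in hazard coordinates.

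**Lemma 2.**

*(i) The prior density of $\theta$ is $e^{\phi}/\prod_{\epsilon\in\mathcal T}\mathrm B(a_{\epsilon0},a_{\epsilon1})$.*

*(ii) $|\partial_j\phi|\le A$ and $\partial_j\phi\le A(1-q_j)-b_jq_j$.*

*(iii) For $k\le J$, $\big|\sum_{j\le k}\partial_j\phi\big|\le A\big(1+\sum_{j\le k}q_j\big)$.*

*Proof.* (i) Splitting a mass $y$ into $yY$ and $y(1-Y)$ has Jacobian $y$. By induction on the splits, $\prod_{\epsilon\in\mathcal T}dY_\epsilon/\{Y_\epsilon(1-Y_\epsilon)\}$ becomes $dp_1\cdots dp_J/\prod_{j\le J+1}p_j$, where $p_j=P(I_j)$. This measure does not depend on the shape of the tree. The $q_j$ are the splitting variables of the tree that removes one leaf at a time from the left. So the measure also equals $\prod_jdq_j/\{q_j(1-q_j)\}=d\theta$, which proves (i).

(ii) We have $\partial_j\phi=\sum_\epsilon\{a_{\epsilon0}(1-Y_\epsilon)-a_{\epsilon1}Y_\epsilon\}g_{\epsilon j}$, where $g_{\epsilon j}=\partial_j\log\{Y_\epsilon/(1-Y_\epsilon)\}$. By (A.1),

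$$g_{\epsilon j}=\frac{q_j}{1-z_{\epsilon0}}\ \text{ if }I_j\subset B_{\epsilon0},\qquad g_{\epsilon j}=-\frac{q_jz_{\epsilon1}}{1-z_{\epsilon1}}\ \text{ if }I_j\subset B_{\epsilon1},$$

and $g_{\epsilon j}=0$ otherwise. A cell containing $I_j$ has $z\le1-q_j$. Hence $|g_{\epsilon j}|\le1$, which gives the first bound.

If $I_j\subset B_{\epsilon0}$, then $1-Y_\epsilon\le z_{\epsilon0}\le1-q_j$ and $Y_\epsilon g_{\epsilon j}=q_j/(1-z_\epsilon)\ge q_j$. The term for $\epsilon$ is then at most $a_{\epsilon0}(1-q_j)-a_{\epsilon1}q_j$. If $I_j\subset B_{\epsilon1}$, it is at most $a_{\epsilon1}z_{\epsilon1}\le a_{\epsilon1}(1-q_j)$. Summing gives the second bound.

(iii) Let $Q_\epsilon$ be the sum of the $q_j$ with $j\le k$ and $I_j\subset B_\epsilon$. Then

$$g_\epsilon:=\sum_{j\le k}g_{\epsilon j}=\frac{Q_{\epsilon0}}{1-z_{\epsilon0}}-\frac{Q_{\epsilon1}z_{\epsilon1}}{1-z_{\epsilon1}}.$$

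Every cell has $z\le e^{-Q}$, so $Qz/(1-z)\le1$ and $Q/(1-z)\le1+Q$. Thus $|g_\epsilon|\le1+Q_\epsilon$.

If $B_\epsilon\subset[0,r_k)$, both children also satisfy $1-z\le Q$. The first fraction then lies in $[1,1+Q_{\epsilon0}]$ and the second in $[1-Q_{\epsilon1},1]$, so $|g_\epsilon|\le Q_\epsilon$. If $B_\epsilon\subset[r_k,\infty)$, then $g_\epsilon=0$. Every other $B_\epsilon$ with $\epsilon\in\mathcal T$ contains $I_k$. Therefore

$$\Big|\sum_{j\le k}\partial_j\phi\Big|\le A+\sum_{\epsilon\in\mathcal T}(a_{\epsilon0}+a_{\epsilon1})Q_\epsilon\le A+A\sum_{j\le k}q_j.\qquad\square$$

### A.2 Proof of Theorem 1

For the level $m$ cut, $q_{j(i)}/G(I_{j(i)})=f_m(t_i)/S(l_{j(i)})\le f_m(t_i)/S(t_i)$. By regularity, $L_m\to L$ almost surely. By Hölder's inequality, $\limsup_mE[L_m^2]<\infty$. Hence $E[L_m]\to Lik$.

If every $t_i$ is a left end point, then

$$L=L_{\mathcal T}\prod_i\{G(I_{j(i)})f(t_i)/P(I_{j(i)})\}^{\delta_i}.$$

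The last product is free of $\beta$ and depends only on $\{Y_\epsilon:\epsilon\notin\mathcal T\}$, so it is independent of $L_{\mathcal T}$. This proves (a).

For (b), substitute (A.1) in $\phi$. Unbounded cells have $z_\epsilon=0$, so

$$e^\phi=\prod_{j\le J}q_j^{a_{(j)}}(1-q_j)^{b_j}\prod_{\epsilon\in\mathcal T_b}(1-z_\epsilon)^{-w_\epsilon}.$$

The random part of $L_{\mathcal T}$ is $\prod_{j\le J}q_j^{d_j}(1-q_j)^{R(r_j)}$. Expand each factor $(1-z)^{-w}=\sum_k(w)_kz^k/k!$. All terms are nonnegative, so by Lemma 2(i) we may integrate term by term against $\prod_jdq_j/\{q_j(1-q_j)\}$. This gives (3.1). □

### A.3 Proof of Theorem 2

By regularity, $Lik/\prod\alpha_i^{\delta_i}$ is the Laplace transform, in $(\alpha_1,\dots,\alpha_n)$, of a nonzero finite measure. We may therefore differentiate under the expectation:

$$\nabla\log Lik(\beta)=\sum_ix_i\{\delta_i-\alpha_i\tilde\Lambda(t_i)\}.\tag{A.2}$$

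We control $\tilde\Lambda$ by integration by parts. This is an infinitesimal form of the change of variables used in semiparametric arguments such as that of Castillo (2012).

Write $\tilde E$ for posterior expectation given $\beta$. Let $\mathcal U=\sigma(Y_\epsilon:\epsilon\notin\mathcal T)$. The variables $U_{ij}=P([0,t_i)\mid I_j)$ are $\mathcal U$-measurable. For $j\le J$ put

$$h_{ij}=-\log(1-q_jU_{ij}),\qquad V_j=\sum_i\alpha_ih_{ij},\qquad Z_j=\sum_{i:j(i)=j}\delta_ih_{ij}.$$

Then $\Lambda(t_i)=\sum_jh_{ij}$ and $V_j=V(r_j)-V(l_j)$. For an event in $I_j$, $f(t_i)/S(t_i)$ equals $q_je^{h_{ij}}$ times a $\mathcal U$-measurable factor. Given $\mathcal U$, the posterior density of $\theta$ is thus proportional to

$$\exp\Big\{\phi+\sum_j(d_j\log q_j+Z_j-V_j)\Big\}.\tag{A.3}$$

*Step 1: moments within a leaf.* Fix $j\le j^*$. Let $\varrho(q)$ be the posterior density of $q_j$ given $\mathcal U$ and the other coordinates. Primes denote derivatives in $q$. By (A.3) and Lemma 2(ii),

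$$(\log\varrho)'\le\frac{A+D-1}{q}+\frac{1-b_j}{1-q}+Z_j'-V_j'.$$

The derivative $h_{ij}'=U_{ij}/(1-qU_{ij})$ is largest for the subjects with $t_i=\tau$, whose total weight is $R(\tau)$. Hence $Z_j'\le DV_j'/R(\tau)$. If $j<j^*$, these subjects have $U_{ij}=1$, so $1/(1-q)\le V_j'/R(\tau)$. If $j=j^*$, then $1-b_j\le0$.

Now $(D+1)/R(\tau)\le1/2$. Also $qV_j'\ge V_j$, since $V_j$ is convex in $q$ and vanishes at zero. For $s=0,1$ it follows that

$$(q^{s+1}\varrho)'\le q^s\varrho\,(K-V_j/2).$$

Integrate over $(\eta,1-\eta')$ and discard the nonnegative boundary value at $1-\eta'$. Let $\eta'\to0$, and let $\eta\to0$ along a sequence with $\eta\varrho(\eta)\to0$. Such a sequence exists because $\varrho$ is integrable. We obtain

$$\tilde EV_j\le2K,\qquad\tilde E[q_jV_j]\le2K\,\tilde Eq_j.\tag{A.4}$$

*Step 2: integration by parts.* The derivative $\partial_jh_{ij}=q_j(1-q_j)U_{ij}/(1-q_jU_{ij})$ lies in $[0,q_j]$. It also lies in $[(1-q_j)h_{ij},h_{ij}]$, because $y\le-\log(1-y)\le y/(1-y)$. Thus

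$$0\le\partial_jZ_j\le d_jq_j,\qquad0\le V_j-\partial_jV_j\le q_jV_j.$$

The logarithm of (A.3) has a bounded $\theta_j$-derivative, which therefore has posterior mean zero:

$$\tilde E[\partial_j\phi+d_j(1-q_j)+\partial_jZ_j-\partial_jV_j]=0.$$

With (A.4), this gives

$$-D\,\tilde Eq_j\le\tilde EV_j-d_j-\tilde E\,\partial_j\phi\le2K\,\tilde Eq_j.\tag{A.5}$$

*Step 3: summation over leaves.* Let $t\le\tau$ lie in $I_{k+1}$. Then $N(t)-\sum_{j\le k}d_j\in[0,D]$ and, by (A.4), $\tilde V(t)-\sum_{j\le k}\tilde EV_j\in[0,2K]$. Sum (A.5) over $j\le k$. Lemma 2(iii) and $\sum_{j\le k}q_j\le\Lambda(\tau)$ yield

$$|N(t)-\tilde V(t)|\le(2K+A)\{1+\tilde\Lambda(\tau)\}\le3K\{1+\tilde\Lambda(\tau)\}.$$

In particular, $R(\tau)\tilde\Lambda(\tau)\le\tilde V(\tau)\le N(\tau)+3K\{1+\tilde\Lambda(\tau)\}$, and all terms are finite by (A.4). Since $3K\le R(\tau)/2$, we get $1+\tilde\Lambda(\tau)\le2+2N(\tau)/R(\tau)$. This proves (3.3).

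*Step 4: the scores.* Let $v_1<\dots<v_\nu$ be the distinct observed times. Put $\bar x_k=\sum_{t_i\ge v_k}\alpha_ix_i/R(v_k)$, $W_k=N(v_k)-\tilde V(v_k)$ and $W_0=0$. By (1.2) and (A.2),

$$\nabla\log Lik-\nabla\log PL=\sum_k\bar x_k(W_k-W_{k-1})=\bar x_\nu W_\nu+\sum_{k<\nu}(\bar x_k-\bar x_{k+1})W_k.$$

Let $X=\max_i\|x_i\|$. The vector $\bar x_k$ is a convex combination of $\bar x_{k+1}$, with weight $R(v_{k+1})/R(v_k)$, and a vector of norm at most $X$. Hence $\|\bar x_k-\bar x_{k+1}\|\le2X\log\{R(v_k)/R(v_{k+1})\}$. These bounds telescope, and (3.4) follows from (3.3). □

### A.4 Proof of Theorem 3(a)

To obtain uniformity we let the true law vary arbitrarily with $n$ within the class. Positive constants $c,C$ may change from line to line, but do not depend on $n$ or on that law. As in Kim (2006), we compare the posterior with the partial likelihood.

**Lemma 3.** *Consider any dyadic tree and fix $r>\|\beta_0\|+1$. With probability tending to one, the following hold for all $\|\beta\|\le r$.*

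*(i) $cn\le R(\tau)\le R(0)\le Cn$. The eigenvalues of $-\nabla^2\log PL$ lie in $[cn,Cn]$, and the third derivatives of $\log PL$ are bounded by $Cn$.*

*(ii) $\tilde V(\tau)\le Cn$ and $\|\nabla\log Lik-\nabla\log PL\|\le CK_n$.*

*Moreover, $\hat\beta-\beta_0=O_p(n^{-1/2})$.*

*Proof.* Given $x$, the events $\{\delta=1\}$ and $\{t=\tau\}$ each have probability at least $c$. Apply Chebyshev's inequality to the empirical moments. With probability tending to one, there are at least $cn$ events, at least $cn$ subjects have $t_i=\tau$, and

$$\min_{\|u\|=1,\ y\in\mathbb R}\ \sum_{i:t_i=\tau}(u^Tx_i-y)^2\ge cn.$$

The matrix $-\nabla^2\log PL$ is a sum, over events, of $\alpha$-weighted covariance matrices of the risk sets. Each risk set contains all subjects with $t_i=\tau$, and $c\le\alpha_i\le C$. The third derivatives are sums of weighted third central moments. This proves (i).

The score $\nabla\log PL(\beta_0)$ is the terminal value of a mean zero martingale with second moment $O(n)$ (Andersen and Gill, 1982). Concavity and (i) then give the rate for $\hat\beta$.

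Cut the tree at a level $m=m_n$ attaining $K_n$. Comparison with fixed levels shows that $K_n=o(n)$, and hence $m_n\to\infty$. Since $\tau$ lies in infinitely many left children, $b_{j^*}\to\infty$.

Each $d_j$ is binomial with mean at most $\mu_n=Cn2^{-m}$, so $\Pr(d_j\ge2\mu_n+2m)\le e^{-2m}$. By a union bound, $D\le2\mu_n+2m$ with probability tending to one. As $\inf_l\gamma_l>0$, this gives $K\le CK_n=o(n)$. Theorem 2 now yields (ii). □

The next lemma uses the testing method of Schwartz (1965).

**Lemma 4.** *If $r$ is large enough, then $\int_{\|\beta\|>r}Lik(\beta)\pi(\beta)\,d\beta\le e^{-n}Lik(\hat\beta)$ with probability tending to one.*

*Proof.* Jensen's inequality gives

$$\log Lik(\beta)\ge\sum_i\delta_i\{\log\alpha_i+E\log f(t_i)\}-R(0)\,E\Lambda(\tau).$$

The prior mean $E\Lambda(\tau)$ is finite, because $S(\tau)$ is bounded below by a finite product of Beta variables. By Lemma 1, $Lik(\hat\beta)\ge e^{-C_1n}$ whenever $\|\hat\beta-\beta_0\|\le1$. Increasing $C_1$ if necessary, the true likelihood

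$$L_0=\prod_i\{e^{x_i^T\beta_0}\lambda_0(t_i)\}^{\delta_i}\exp\{-e^{x_i^T\beta_0}\Lambda_0(t_i)\}$$

is at most $e^{C_1n}$. The constant $C_1$ does not depend on $r$.

Let $\mu=Ex$. For a unit vector $u$, the variable $u^T(x-\mu)$ is centered, is bounded by $2/\kappa$ and has variance at least $\kappa$. Its positive and negative parts therefore have means at least $\kappa^2/4$. So there is $\eta=\eta(\kappa)>0$ with $\Pr\{\pm u^T(x-\mu)\ge\eta\}\ge\eta$ for both signs.

Fix a finite $\eta\kappa/4$-net of the unit sphere. Let $\mathcal E_n$ be the event that, for every $u$ in the net, there are at least $c_1n$ subjects of each of these two types:

- $\delta_i=1$ and $u^T(x_i-\mu)\le-\eta$;
- $t_i=\tau$ and $u^T(x_i-\mu)\ge\eta$.

For a small $c_1>0$ not depending on $r$, the true probability of $\mathcal E_n$ tends to one.

Now generate data from $(\beta,P)$ with $\|\beta\|>r$, keeping the law of $(x,T^*)$. Take $u$ in the net nearest to $\beta/\|\beta\|$. If $\Lambda(\tau)e^{\mu^T\beta}\le1$, a subject is of the first type with probability at most $e^{-r\eta/2}$. Otherwise a subject is of the second type with probability at most $\exp(-e^{r\eta/2})\le e^{-r\eta/2}$. In both cases $\Pr_{\beta,P}(\mathcal E_n)\le2^ne^{-c_1nr\eta/2}$.

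Since $f$ is a density of $P$, Fubini's theorem shows that under the true law

$$E\Big[1_{\mathcal E_n}L_0^{-1}\int_{\|\beta\|>r}Lik(\beta)\pi(\beta)\,d\beta\Big]\le2^ne^{-c_1nr\eta/2}.$$

Choose $r$ so that the right side is at most $e^{-(2C_1+2)n}$, and apply Markov's inequality. □

We now prove (a). If $\gamma_m=o(2^m)$, then $\sum_{l\le m}\gamma_l=o(2^m)$. Taking $2^m\in[M\sqrt n,2M\sqrt n)$ gives $\limsup K_n/\sqrt n\le1/M$ for every $M$. Thus $\rho_n:=K_n/\sqrt n\to0$. Also $\rho_n\ge\gamma_1/\sqrt n$.

Fix $r$ as in Lemma 4, write $\beta=\hat\beta+y/\sqrt n$, and put

$$F_n(y)=Lik(\beta)/Lik(\hat\beta),\qquad F_n^0(y)=\exp\{-y^T\hat Hy/(2n)\}.$$

On the event of Lemma 3, Taylor's theorem gives, for $\|\beta\|\le r$,

$$|\log F_n-\log F_n^0|\le C\rho_n(\|y\|+\|y\|^3),\qquad\max(F_n,F_n^0)\le e^{C\rho_n\|y\|-c\|y\|^2}.$$

For large $n$ it follows that $|F_n-F_n^0|\le C\rho_n(\|y\|+\|y\|^3)e^{\|y\|-c\|y\|^2}$.

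Fix a neighborhood of $\beta_0$ on which $\pi$ is bounded, and Lipschitz if that is assumed. Over the corresponding values of $y$, the integral of $|F_n(y)\pi(\beta)/\pi(\hat\beta)-F_n^0(y)|$ is $o_p(1)$. In the Lipschitz case it is $O_p(\rho_n)$.

Over all other $y$ the integral is $O_p(n^{p/2}e^{-cn})$. For the first term this follows from the displayed upper bound, $\int\pi=1$ and Lemma 4. For the second it is a Gaussian tail bound. Since $\int F_n^0\ge c$, normalizing the two functions proves (a). □

### A.5 Proof of Theorem 3(b)

Transform time by $G$, so that $G$ is uniform on $[0,1)$ and $\tau=1/2$. Let $m\to\infty$ along a subsequence with $\gamma_m\ge c2^m$, and put $n=4^m$.

Take $T_i$ uniform, $x_i$ Bernoulli$(1/2)$ independently of $T_i$, and $T_i^*=1/2$. Form a second sample by setting the $m$th binary digit of each $T_i$ equal to $1$. Quantities for this sample carry a superscript $\circ$. Both laws have hazard at most $4$ on $[0,1/2]$ and $\Lambda_0(\tau)=\log2$, so both belong to the stated class.

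Let $s$ and $\zeta$ be the derivatives of $\log Lik$ and $\log PL$ at $\beta=0$. We show that the change of sample moves $s$ by order $\sqrt n$ but hardly moves $\zeta$.

*Step 1: the marginal scores.* At $\beta=0$ the likelihood is $(1-Y_\emptyset)^{n-N(\tau)}\prod_if(t_i)^{\delta_i}$. The posterior is therefore a Polya tree with parameters updated by the counts. Cut it at level $m-1$. The two samples have the same leaf memberships, and so give the same posterior law to the $q_j$.

Condition on these memberships. By the Chernoff bound, we may assume that all counts of the $T_i$ in cells of level at most $m-1$ are within a factor $1\pm m^{-2}$ of their means. Each of the $2^{m-2}$ leaves in $[0,1/2)$ then has $2^m\le d_j\le3\cdot2^m$. Under the posterior, its mass $P(I_j)$ is a product of $m-1$ independent Beta variables, with means $1/2+O(m^{-2})$ and variances $O(2^{-m})$. Also $\tilde E[Y_\emptyset^2/(1-Y_\emptyset)^2]\to1$. Hence

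$$\tilde Eq_j\ge\tilde EP(I_j)\ge2^{-m},\qquad\tilde E\frac{q_j^2}{1-q_j}\le\tilde E\frac{P(I_j)^2}{(1-Y_\emptyset)^2}\le\frac Cn.\tag{A.6}$$

The variables $q_j$ and $U_{ij}$ are independent under the posterior, and $0\le h_{ij}-q_jU_{ij}\le q_j^2/(1-q_j)$. By (A.2) and (A.6),

$$s-s^\circ=\sum_j(\tilde Eq_j)\,\xi_j+O(1),\qquad\xi_j=\sum_{i:j(i)=j}x_i(\tilde U_{ij}^\circ-\tilde U_{ij}),$$

where $j$ ranges over the leaves in $[0,1/2)$.

Consider a subject $i$ in $I_j$. In the first sample, reflecting $I_j$ preserves both the sampling law and the prior within $I_j$, and sends $U_{ij}$ to $1-U_{ij}$. So $\tilde U_{ij}$ has sampling mean $1/2$. In the second sample, all $d_j$ observations are uniform on the right half of $I_j$. The left half has posterior mean relative mass $y_j=\gamma_m/(2\gamma_m+d_j)\ge c$. Reflecting the right half shows that $\tilde U_{ij}^\circ$ has sampling mean $y_j+(1-y_j)/2$. Therefore $\xi_j$ has mean $d_jy_j/4\ge c2^m$.

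The terms $(\tilde Eq_j)\xi_j$ are conditionally independent. By (A.6) they are bounded by $C$ and have means at least $c$. There are $\sqrt n/4$ of them, so Chebyshev's inequality gives

$$\Pr(s-s^\circ\ge c\sqrt n)\to1.\tag{A.7}$$

*Step 2: the partial scores.* We have $\zeta=\sum_ix_i\{\delta_i-\hat\Lambda(t_i)\}$, where $\hat\Lambda(t)=\int_{[0,t]}dN/R$ is computed at $\beta=0$. The differences $\hat\Lambda^\circ(t_i^\circ)-\hat\Lambda(t_i)$ are independent of the covariates and sum to zero. Each is $O(n^{-1/2})$, because ranks change only within leaves. Conditionally on the times, $\zeta-\zeta^\circ$ thus has mean zero and bounded variance. Hence

$$\zeta-\zeta^\circ=O_p(1).\tag{A.8}$$

*Step 3: a consequence of normality.* We claim that, for either sample, $\Delta_n\to0$ in probability implies $s-\zeta=o_p(\sqrt n)$. For $|y|\le1$ let

$$\ell_n(y)=\log Lik(y/\sqrt n)+\tfrac12\hat H(y/\sqrt n-\hat\beta)^2.$$

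By Lemma 3, the approximating normal density of $\sqrt n\beta$ is bounded away from zero in probability on $[-1,1]$. Since $\Delta_n\to0$ and $\pi$ is positive and continuous at $0$, there are random constants $\chi_n$ such that $\ell_n-\chi_n\to0$ in Lebesgue measure on $[-1,1]$, in probability.

Differentiating (A.2) shows that $(\log Lik)''$ is a posterior variance minus $\sum_i\alpha_ix_i^2\tilde\Lambda(t_i)$. It is therefore at least $-\tilde V(\tau)$. By Lemma 3(ii), $\ell_n''\ge-C$ with probability tending to one.

Fix $\eta\in(0,1/4)$. With probability tending to one, each of $[\eta,2\eta]$ and $[3\eta,4\eta]$ contains a point where $|\ell_n-\chi_n|\le\eta^2$. The mean value theorem gives $y\in[\eta,4\eta]$ with $\ell_n'(y)\le2\eta$, and hence $\ell_n'(0)\le(2+4C)\eta$. The same argument to the left of zero gives $\ell_n'(0)\ge-(2+4C)\eta$. Thus $\ell_n'(0)=(s-\hat H\hat\beta)/\sqrt n\to0$ in probability. Taylor's theorem and Lemma 3 give $\hat H\hat\beta=\zeta+O_p(1)$, which proves the claim.

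If $\Delta_n\to0$ uniformly over the class, the claim applies to both samples. With (A.8) it gives $s-s^\circ=o_p(\sqrt n)$, contradicting (A.7). □

### A.6 Proof of Theorem 4

Restrict $\beta$ to a compact set and write $R_k=R(v_k)$. With probability tending to one, $cn\le R_k\le Cn$ for all $k$, as in Lemma 3(i). Almost surely $e_k\le1$ for all $k$. By the proof of Theorem 1, the discrete hazard of $[v_{k-1},v_k)$ has posterior law

$$\mathrm{Beta}\big(\sigma_k(1-e^{-\omega_k})+e_{k-1},\ \sigma_ke^{-\omega_k}+R_k\big).$$

Consequently,

$$\begin{aligned}\tilde\Lambda(v_k)-\tilde\Lambda(v_{k-1})&=\psi(\sigma_k+R_k+e_{k-1})-\psi(\sigma_ke^{-\omega_k}+R_k)\\&=\{1+O(n^{-1})\}\log\frac{\sigma_k+R_k}{\sigma_ke^{-\omega_k}+R_k}+O\Big(\frac1{k^2+n}\Big).\end{aligned}$$

The last error terms sum to $O(n^{-1/2})$. The logarithm equals

$$\int_0^{\omega_k}\frac{\sigma_ke^{-y}}{\sigma_ke^{-y}+R_k}\,dy.$$

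It lies in $[0,\omega_k]$. Since $\omega_k\le\Lambda_G(\tau)$, it equals $\omega_k\{1+O(n^{-1/2})\}$ when $k>n^{3/4}$. Every interval $(0,t]$ contains a number of distinct event times of order $n$, so $\sum_{k\le n^{3/4}}\omega_k\to0$ in probability. Hence $\max_k|\tilde\Lambda(v_k)-\Lambda_G(v_k)|\to0$ in probability, uniformly in $\beta$. The first assertion follows from (A.2) and the uniform law of large numbers.

Suppose $\Psi(\beta_0)\ne0$. Continuity of $\Psi$ excludes stationary points near $\beta_0$ with probability tending to one. Moreover, $n^{-1}\log\{Lik(\beta)/Lik(\beta_0)\}$ converges locally uniformly to a smooth function with nonzero gradient at $\beta_0$. There is thus a nearby ball, of positive prior mass, on which the infimum of this function exceeds its supremum over a sufficiently small neighborhood of $\beta_0$. With probability tending to one, the posterior mass of that neighborhood is at most $Ce^{-cn}$. □
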